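# A Hoeffding expansion for the artificial jackknife under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The artificial delete-$d$ jackknife averages a statistic over copies of a time series in which all but a fraction $\rho$ of the observations are marked as missing. This article describes that average for an arbitrary statistic, under a conditional mixing assumption that covers causal and invertible Gaussian VARMA models and a class of non-linear autoregressions. In units of the statistic's spread on one subsample, the average lies within $O(\rho^{(k+1)/2})$ of a sum of functions of $k$ observations, for every $k$. Given third moments, it lies within $O(\rho^{2/3})$ of a normal variable. Both exponents are optimal, and the constants depend on neither the sample size $T$ nor the statistic. For geometrically $\beta$-mixing Markov series and bounded statistics, the variance bound and the normal approximation hold with $\rho\log T$ in place of $\rho$. For stable recursions with Gaussian noise, I also prove an exponential inequality. With sub-Gaussian forecast errors, it gives an oracle inequality for choosing among arbitrary forecasters of the thinned series.

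## 1. Introduction

Averaging over subsamples is a common way to stabilise a noisy calculation. It underlies the delete-$d$ jackknife (Shao and Wu, 1989), leave-many-out cross-validation (Shao, 1993) and subsampled tree ensembles. The quantity being averaged is often the output of a long algorithm about which little can be proved. A useful theory should therefore describe the average without looking inside the algorithm. This paper develops such a theory for time series.

For independent data, it goes back to Hoeffding (1948, 1961, 1963). Averaging over all subsamples that contain a fraction $\rho$ of the data multiplies the variance by at most $\rho$. It multiplies the variance due to interactions among $k$ observations by at most $\rho^k$. Mentch and Hooker (2016), Wager and Athey (2018), Peng et al. (2022) and Minsker (2022) built on this to study averages whose subsample size grows with the sample.

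Less is known under serial dependence. Yoshihara (1976) and Han (2018) treated U-statistics of mixing sequences, with bounds that depend on the order of the kernel. Large subsamples raise a specific difficulty. Once a subsample has many more than $\sqrt T$ elements, it contains many neighbouring observations. It no longer resembles an independent sample, and an arbitrary statistic can react strongly to the difference.

The block jackknife of Künsch (1989) handles dependence by deleting consecutive observations. Pellegrino (2020) proposed instead to replace scattered observations with missing values, and to tune forecasting models on the average pseudo out-of-sample error. That paper shows that the averaging cannot increase the variance. It does not quantify the gain, and it leaves the measurement of uncertainty for future research.

The closest mathematical results come from probability. Galicza and Pete (2024) showed that no function of a spin system with strong spatial mixing can be reconstructed from a sparse random set of spins. They also proved a version with logarithmic losses for finitary factors of independent variables. By duality, these are variance bounds for subsample averages. Caputo and Salez (2024) gave related entropy inequalities, including Gaussian ones. Gur et al. (2022) obtained approximate Hoeffding decompositions when every pair of coordinates is nearly independent under every conditioning. Neighbouring observations of a time series do not have that property.

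This paper proves that Hoeffding's rates hold at every order for conditionally mixing series (Theorem 1). Neighbours may be strongly dependent, the series need not be stationary, and the statistic only needs a finite variance. With third moments, the same assumption gives a normal approximation at the optimal rate (Theorem 2). This yields confidence intervals for stationary series and non-degenerate statistics. To my knowledge, neither theorem was available for dependent data and unrestricted subsample sizes.

Two further results use different assumptions. Theorem 3 covers bounded statistics of geometrically $\beta$-mixing Markov series, at a logarithmic cost that cannot be avoided. Theorem 4 is an exponential inequality for stable recursions with Gaussian noise. It leads to a selection guarantee and, for Gaussian series, to an exact condition for variance reduction.

## 2. Methodology

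The aim is to place assumptions on the data and as few as possible on the statistic. All proofs are in the appendices.

### 2.1. Foundations

The data consist of $n$ series observed over $T$ periods. Entry $(i,t)$ is called site $n(t-1)+i$, so that the data are $Y_1,\dots,Y_N$ with $N=nT$. Each $Y_x$ may take values in any standard Borel space. Intervals denote sets of sites, $Y_A=(Y_x)_{x\in A}$, and $A\cup x$ stands for $A\cup\{x\}$. Norms are $L^2$ norms unless indicated otherwise.

**Definition 1** (Artificial jackknife average). Let $0\le d<N$, $m=N-d$ and $\rho=m/N$. Let $M$, the set of retained sites, be uniform among the subsets of size $m$ and independent of the data. Write $\mathbb E_M$ for the average over $M$ and $\mathbb E$ for the expectation over the data. A *statistic* is a family of real variables $h_M$, each a measurable function of $Y_M$. Set

$$
U=\mathbb E_M h_M,\qquad v_q=\big(\mathbb E_M\,\mathbb E|h_M-\mathbb Eh_M|^q\big)^{1/q}.
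$$

**Remark 1.** The function $h_M$ may depend on the dates in $M$ in any way. When it is a pseudo out-of-sample error computed with the other sites missing, $U$ is the artificial jackknife error. Using $B$ independent draws of $M$ instead of all subsets adds an error with mean square $\mathbb E\operatorname{var}_M(h_M)/B$.

Let $P_A$ be conditional expectation given $Y_A$, viewed as an orthogonal projection, and put

$$
Q_x^A=P_{A\cup x}-P_A .
$$

**Assumption 1** (Conditional mixing). There is a non-increasing sequence $r(j)$, with $r(0)=1$ and $r(j)=O(j^{-a})$ for every $a>0$, such that

$$
\|Q_x^A P_{A\cup B}\|\le r(j) \tag{1}
$$

for every site $x$, every set $A$, and every set $B$ whose elements are at distance at least $j$ from $x$. The sequence does not depend on $T$.

**Remark 2.** Inequality (1) says that the maximal correlation between $Y_x$ and $Y_B$, conditional on $Y_A$, is at most $r(j)$. It is an $L^2$ form of strong spatial mixing. Section 3 verifies it in standard models.

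**Definition 2** (Statistics of order $k$). Let $\mathcal U_k$ be the closed linear span of the square-integrable functions of at most $k$ sites. Thus $\mathcal U_0$ consists of the constants, and $\mathcal U_1$ is the closure of the additive statistics $\sum_x g_x(Y_x)$.

### 2.2. Existing bounds

For any series, convexity gives $\operatorname{var}U\le v_2^2$. This is the inequality behind Proposition 1 of Pellegrino (2020).

For independent and identically distributed data and a symmetric statistic $h$, Hoeffding's results give much more:

$$
\min_{W\in\mathcal U_k}\mathbb E(U-W)^2\le\rho^{k+1}v_2^2,
\qquad
\log\mathbb Ee^{\lfloor 1/\rho\rfloor U}\le\lfloor 1/\rho\rfloor\log\mathbb Ee^{h}.
$$

The first bound rests on the identity $P_AP_B=P_{A\cap B}$. The second rests on the independence of disjoint subsamples. Both properties fail for time series.

### 2.3. A novel expansion

**Theorem 1** (Expansion). *Under Assumption 1, for every $k\ge0$ there is a constant $C_k$, depending only on $k$ and $r$, such that*

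$$
\min_{W\in\mathcal U_k}\mathbb E(U-W)^2\le C_k\,\rho^{k+1}v_2^2
$$

*for all $T$, all $d$ and all square-integrable statistics. For $k=0$,*

$$
\operatorname{var}U\le K^2\rho\,v_2^2,\qquad K=1+\sum_{i\ge0}2^{i/2}r(2^i). \tag{2}
$$

**Remark 3.** For independent data $K=1$, and (2) is Hoeffding's bound. In general the theorem is informative when $\rho$ is small, although $\rho$ need not vanish as $T$ grows. The benchmark $v_2^2$ is the variance on one subsample, which may differ from the variance of a complete-data statistic.

The proof does not construct an orthogonal decomposition. It studies how much of the variance of an arbitrary variable is explained by a random subsample, as a function of $\rho$. That function is a polynomial of degree up to $N$. The main step bounds each of its Taylor coefficients and remainders at zero independently of $N$.

### 2.4. Asymptotic properties and hyperparameter selection

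Let $W_1$ be the Wasserstein distance, and define the distance from normality

$$
\Delta(U)=W_1\big(U-\mathbb EU,\ \mathcal N(0,\operatorname{var}U)\big).
$$

**Theorem 2** (Normal approximation). *Under Assumption 1, every statistic with finite third moments satisfies*

$$
\Delta(U)\le C\rho^{2/3}v_3,
$$

*where $C$ depends only on $r$.*

**Remark 4.** By (2), the natural size of $U-\mathbb EU$ is $\rho^{1/2}$, so the error is of smaller order. In particular, the standardised average is asymptotically normal whenever

$$
\operatorname{sd}(U)\big/\big(\rho^{2/3}v_3\big)\to\infty. \tag{3}
$$

No smoothness or stability of the statistic is needed, and the statistic may change with $T$.

This justifies the group $t$-statistic of Ibragimov and Müller (2010), which requires no bandwidth.

**Corollary 1** (Confidence intervals). *Let a strictly stationary series satisfy Assumption 1. Cut it into a fixed number $J\ge2$ of segments of equal length. Compute the averages $U_1,\dots,U_J$ on the segments, using the same statistic and the same $d$. Let $\bar U$ and $\hat s$ be their sample mean and standard deviation. If $U_1$ satisfies (3), then $\sqrt J(\bar U-\mathbb EU_1)/\hat s$ converges in law to Student's $t$ with $J-1$ degrees of freedom.*

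For Markov models, conditional mixing can be replaced with ordinary mixing. A stationary chain with kernel $p$ and invariant law $\pi$ has mixing coefficients $\beta(j)=\int\|p^j(x,\cdot)-\pi\|_{TV}\,\pi(dx)$.

**Theorem 3** (Markov series). *Suppose the observations in period $t$ are a function of $X_t$, where $X$ is a stationary Markov chain on a standard Borel space with $\beta(j)\le c\,\theta^j$ and $\theta<1$. If $|h_M|\le1$ and $T\ge2$, then*

$$
\operatorname{var}U\le C\rho\log T,\qquad \Delta(U)\le C(\rho\log T)^{2/3},
$$

*where $C$ depends only on $c$, $\theta$ and $n$.*

**Remark 5.** This includes many GARCH and stochastic volatility models (Carrasco and Chen, 2002). A bounded subsampled ensemble fitted to such data is asymptotically normal if $m\le T^{a}$ for some $a<1$ and $\operatorname{var}U$ is at least $\rho$ divided by a power of $\log T$. I do not verify this lower bound for any particular ensemble.

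Selection from a large grid calls for exponential bounds. These use a different assumption, which does not require Assumption 1.

**Assumption 2** (Stable recursion). The data are real and satisfy

$$
Y_x=f_x(Y_1,\dots,Y_{x-1})+\sigma_x\xi_x,
$$

where the $\xi_x$ are independent standard normals and the $\sigma_x\ge\sigma>0$ are constants. If inputs $\xi,\xi'\in\mathbb R^N$ produce paths $y,y'$, then

$$
\sum_x|f_x(y)-f_x(y')|^2\le b^2\sigma^2\sum_x|\xi_x-\xi'_x|^2 .
$$

**Theorem 4** (Exponential inequality). *Under Assumption 2, let $\kappa=4\rho(1+2b^2)$. Every statistic satisfies*

$$
\kappa\log\mathbb Ee^{U/\kappa}\le\mathbb E_M\log\mathbb Ee^{h_M}.
$$

*In particular, $\operatorname{var}U\le\kappa v_2^2$ for square-integrable statistics.*

**Corollary 2** (Gaussian series). *Let the data be jointly Gaussian with unit variances. Let $\lambda$ be the largest eigenvalue of their covariance matrix. Let $\sigma^2>0$ be the smallest variance of a site given all earlier sites. Then*

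$$
\frac{\rho\lambda}{1+\rho\lambda}\le\sup_h\frac{\operatorname{var}U}{v_2^2}\le\frac{36\rho\lambda}{\sigma^2}.
$$

*For a stationary Gaussian series with positive definite innovation covariance, the supremum is therefore $O(\rho)$ uniformly in $T$ if the spectral measure has a bounded density. Otherwise it tends to one as $T\to\infty$ with $\rho$ bounded away from zero.*

Now let $\mathscr H$ be a finite set of hyperparameters. For $\gamma\in\mathscr H$, let $\hat Y^M_{i,t}(\gamma)$ be any function of the entries retained before period $t$. Given weights $w_i\ge0$ and a presample length $t_0$, the artificial jackknife selects

$$
\hat\gamma\in\arg\min_{\gamma\in\mathscr H}\ \mathbb E_M\sum_{(i,t)\in M,\ t>t_0}w_i\big(Y_{i,t}-\hat Y^M_{i,t}(\gamma)\big)^2 .
$$

Let $\mu^M_{i,t}$ be the conditional mean of $Y_{i,t}$ given those same entries. The cumulative excess loss of $\gamma$ is

$$
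\mathcal E(\gamma)=\mathbb E_M\sum_{(i,t)\in M,\ t>t_0}w_i\big(\hat Y^M_{i,t}(\gamma)-\mu^M_{i,t}\big)^2 .
$$

**Assumption 3** (Forecast errors). Let $e^M_t$ collect the variables $\sqrt{w_i}\,(Y_{i,t}-\mu^M_{i,t})$ with $(i,t)\in M$. Given the entries retained before period $t$, the expectation of $\exp(u'e_t^M)$ is at most $\exp(s^2|u|^2/2)$ for every $u$.

**Corollary 3** (Oracle inequality). *Under Assumptions 2 and 3, for $\varepsilon,\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
(1-\varepsilon)\,\mathcal E(\hat\gamma)\le(1+\varepsilon)\min_{\gamma\in\mathscr H}\mathcal E(\gamma)+\frac{4\kappa s^2}{\varepsilon}\log\frac{2|\mathscr H|}{\alpha}.
$$

**Remark 6.** Nothing is assumed about the forecasters. For a single pseudo out-of-sample evaluation, the usual martingale argument gives this bound with $\kappa=1$. That remainder is too large to separate candidates whose cumulative excess losses stay bounded. Averaging multiplies it by $\kappa=O(\rho)$. The loss $\mathcal E$ refers to forecasts from thinned data, so the best candidate for $\mathcal E$ need not be the best with complete data.

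## 3. Examples

### 3.1. Models covered

**Proposition 1.** *Assumption 1 holds in each of the following cases, where the constants do not depend on $T$.*

*(a) The data are Gaussian, their covariance matrix $\Gamma$ has eigenvalues in $[c,1/c]$, and $|\Gamma_{xy}|\le C_a(1+|x-y|)^{-a}$ for every $a$.*

*(b) Given the earlier sites, $Y_x$ has a density with respect to some probability measure $\pi_x$. This density lies in $[c,1/c]$ and depends on the past only through the previous $p$ sites.*

*(c) The sites are the windows $(Y_{x-p},\dots,Y_x)$ of a series that satisfies Assumption 1.*

Case (a) contains every causal and invertible Gaussian VARMA model with positive definite innovation covariance. Case (b) contains finite-order non-linear autoregressions with a bounded regression function and independent Student, logistic or Laplace innovations in each series. The regression function may be discontinuous. Case (c) covers algorithms that subsample the rows of a matrix of lags.

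Assumption 2 holds for autoregressions of any order with fixed initial values and $\mathcal N(0,\sigma^2I)$ noise, provided that the Lipschitz constants of the lags sum to some $a<1$. One can then take $b=a/(1-a)$. Assumption 3 holds for Gaussian series, with $s^2$ the largest eigenvalue of the weighted covariance matrix of any one period.

### 3.2. Sharpness

**Proposition 2.** *(a) The exponents $k+1$ in Theorem 1 and $2/3$ in Theorem 2 cannot be increased, even for independent data.*

*(b) There are a geometrically $\beta$-mixing stationary Markov chain and statistics bounded by one for which $U$ converges in law to a fair random sign whenever $\rho\log T\to\infty$.*

Part (b) shows that ordinary mixing cannot replace Assumption 1. It also shows that Theorem 3 identifies the correct scale, $\rho\asymp1/\log T$, for its class of processes.

## 4. Concluding comments

Under conditional mixing, the artificial jackknife suppresses interactions of each order at the same rate as subsampling of independent data. The result holds for every square-integrable statistic, with constants that do not grow with the sample. With third moments, non-degenerate averages are approximately normal when few observations are retained. For stationary Gaussian series with non-singular innovations, a bounded spectral density is exactly what a uniform variance reduction requires.

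These results concern fluctuations around a target defined by the thinned data. The difference between that target and its complete-data counterpart depends on the model and is not studied here. It also remains open whether the higher-order bounds hold when $r$ decays slowly.

## Appendix A. Proof of Theorem 1

Call a family $(P_A)_{A\subseteq[1,N]}$ of orthogonal projections *admissible* if it increases with $A$ and satisfies (1). Restricting the family to an initial segment of sites preserves admissibility. So does *pinning* a set $Z$, which means replacing $P_A$ with $P_{A\cup Z}$. Write $\Pi_x=P_{[1,x]}$, with $\Pi_x=P_\emptyset$ for $x\le0$.

### A.1. The variance bound

The first lemma is a standard mixingale estimate, in the manner of McLeish (1975).

**Lemma 1.** *Suppose that $\Pi_xX_x=X_x$, $P_\emptyset X_x=0$ and $\|\Pi_{x-j}X_x\|\le\psi(j)a_x$ for all $j\ge0$. Then*

$$
\Big\|\sum_xX_x\Big\|\le\Big(\psi(0)+\sum_{i\ge0}2^{i/2}\psi(2^i)\Big)\Big(\sum_xa_x^2\Big)^{1/2}.
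$$

*Proof.* Write

$$
X_x=(\Pi_x-\Pi_{x-1})X_x+\sum_{j=1,2,4,\dots}(\Pi_{x-j}-\Pi_{x-2j})X_x .
$$

The first terms are orthogonal across $x$. For fixed $j$, the other terms are orthogonal within each residue class of $x$ modulo $j$. By Cauchy–Schwarz over the $j$ classes, their sum has norm at most $\sqrt j\,\psi(j)(\sum a_x^2)^{1/2}$. ∎

**Lemma 2.** *Take an admissible family and any random set $M$ with $\Pr(x\in M)\le\rho$ for all $x$. If $P_Mh_M=h_M$, then*

$$
\|\mathbb E_M(h_M-P_\emptyset h_M)\|^2\le K^2\rho\ \mathbb E_M\|h_M-P_\emptyset h_M\|^2 .
$$

*Proof.* Define

$$
D_x^M=1_{\{x\in M\}}\,Q_x^{M\cap[1,x)}h_M,\qquad X_x=\mathbb E_MD_x^M,\qquad a_x^2=\rho\,\mathbb E_M\|D_x^M\|^2 . \tag{4}
$$

For fixed $M$, the $D^M_x$ are orthogonal and sum to $h_M-P_\emptyset h_M$. Hence

$$
\sum_x a_x^2=\rho\,\mathbb E_M\|h_M-P_\emptyset h_M\|^2 .
$$

The adjoint of (1), with $A=M\cap[1,x)$ and $B=[1,x-j]$, gives $\|\Pi_{x-j}D_x^M\|\le r(j)\|D_x^M\|$. Since $D_x^M$ vanishes unless $x\in M$, Cauchy–Schwarz gives $\mathbb E_M\|D^M_x\|\le a_x$. Therefore

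$$
\|\Pi_{x-j}X_x\|\le r(j)\,a_x , \tag{5}
$$

and Lemma 1 applies. ∎

This proves (2).

### A.2. Taylor bounds that do not depend on $N$

Let $\mathbb E_\rho$ average over a set $M$ that contains each site independently with probability $\rho$. For an admissible family and a vector $F$, put

$$
\varphi(\rho)=\mathbb E_\rho\|P_MF\|^2=\sum_A\rho^{|A|}(1-\rho)^{N-|A|}\|P_AF\|^2=\sum_jc_j\rho^j .
$$

**Lemma 3.** *For $k\ge0$ and $\eta\in(0,1)$ there is a constant $C$, depending only on $k$, $\eta$ and $r$, such that*

$$
|c_j|\le C\|F\|^2\quad(j<k),\qquad\Big|\varphi(\rho)-\sum_{j<k}c_j\rho^j\Big|\le C\rho^{k-\eta}\|F\|^2\quad(0<\rho\le1).
$$

*Proof.* For $k=0$ this follows from $0\le\varphi\le\|F\|^2$. Assume the lemma for $k$, for all $\eta$ and all admissible families. To prove it for $k+1$, normalise $\|F\|=1$.

Let $M_x=M\cap[1,x)$. Revealing the sites of $M$ in order gives orthogonal increments, and the event $\{x\in M\}$ is independent of $M_x$. Thus

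$$
\varphi(\rho)=\varphi(0)+\rho\sum_x\mathbb E_\rho\|Q_x^{M_x}F\|^2 . \tag{6}
$$

*Step 1: localisation.* Put $b_x(j)=\|(\Pi_x-\Pi_{x-j})F\|$, so that $\sum_xb_x(j)^2\le j$. Fix an integer $L\ge1$. For $S\subseteq(x-L,x)$ define

$$
F_{x,S}=Q_x^{[1,x-L]\cup S}F .
$$

This projection is dominated by $\Pi_x-\Pi_{x-L}$, so $\|F_{x,S}\|\le b_x(L)$.

Let $A\subseteq[1,x)$, $S=A\cap(x-L,x)$ and $A'=A\cup[1,x-L]$. Then $F_{x,S}=Q_x^{A'}F$. Since $P_AP_{A'}=P_A$,

$$
P_{A\cup x}F_{x,S}=P_{A\cup x}F-P_{A\cup x}P_{A'}F=Q_x^AF-Q_x^AP_{A'}F . \tag{7}
$$

To bound the last term, use $Q_x^AP_A=0$ and

$$
P_{A'}-P_A=\sum_{j=L,2L,4L,\dots}\big(P_{A\cup[1,x-j]}-P_{A\cup[1,x-2j]}\big).
$$

The term indexed by $j$ is a projection dominated both by $P_{A\cup[1,x-j]}$ and by $\Pi_x-\Pi_{x-2j}$. By (1),

$$
\|Q_x^AP_{A'}F\|\le\epsilon_x:=\sum_{j=L,2L,4L,\dots}r(j)\,b_x(2j).
$$

This bound does not depend on $A$. By Minkowski's inequality,

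$$
\Big(\sum_x\epsilon_x^2\Big)^{1/2}\le\sum_{j=L,2L,4L,\dots}r(j)\sqrt{2j},
$$

which decays faster than any power of $L$. By (7), the squared norms of $Q_x^AF$ and $P_{A\cup x}F_{x,S}$ differ by at most $\epsilon_x(2b_x(L)+\epsilon_x)$. By Cauchy–Schwarz, the sum of these differences over $x$ is at most $C_aL^{-a}$ for every $a$.

Now condition on $S=M\cap(x-L,x)$, and let $\omega_S(\rho)$ be its binomial probability. This gives

$$
\Big|\sum_x\mathbb E_\rho\|Q_x^{M_x}F\|^2-\sum_x\sum_{S\subseteq(x-L,x)}\omega_S(\rho)\,\varphi_{x,S}(\rho)\Big|\le C_aL^{-a}. \tag{8}
$$

Here $\varphi_{x,S}$ is the function $\varphi$ for the vector $F_{x,S}$ and the admissible family $A\mapsto P_{A\cup S\cup x}$, $A\subseteq[1,x-L]$.

*Step 2: polynomial approximation.* Let $p_{x,S}$ be the Taylor polynomial of $\varphi_{x,S}$ of degree below $k$, and set

$$
q=\sum_{x,S}\omega_S\,p_{x,S}.
$$

For each $x$ the weights sum to one, and $\sum_xb_x(L)^2\le L$. By the induction hypothesis, $q$ differs from the double sum in (8) by at most $CL\rho^{k-\eta}$.

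The coefficients of $p_{x,S}$ are bounded by $Cb_x(L)^2$. For complex $|z|\le1/L$,

$$
\sum_S|\omega_S(z)|\le(|z|+|1-z|)^L\le e^2 .
$$

Hence $|q|\le CL$ on this disc, as well as on $[0,1]$. By Cauchy's estimates, the $j$th coefficient of $q$ is at most $CL^{j+1}$ in absolute value. It follows that $q$ differs from its Taylor polynomial of degree below $k$ by at most $CL(L\rho)^k$ on $[0,1]$. For $\rho\le1/(2L)$ this comes from summing the tail. For larger $\rho$ it comes from bounding the two polynomials separately.

Combining this with (6) and (8) gives a polynomial $p$ of degree at most $k$ such that

$$
|\varphi(\rho)-p(\rho)|\le C\big(L\rho^{k+1-\eta}+L^{k+1}\rho^{k+1}\big)+C_a\rho L^{-a}.
$$

Given $\rho_0\in(0,1]$, take $L=\lceil\rho_0^{-\eta}\rceil$ and $a\ge k/\eta$. The error on $[0,\rho_0]$ is then at most $C\rho_0^{k+1-(k+2)\eta}$. Since $\eta$ is arbitrary, it can be renamed. Thus, for every $\eta\in(0,1)$ and $i\ge0$, there is a polynomial $p_i$ of degree at most $k$ with

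$$
\sup_{[0,2^{-i}]}|\varphi-p_i|\le C\,2^{-i(k+1-\eta)} . \tag{9}
$$

*Step 3: matching the scales.* On $[0,2^{-i-1}]$, the difference $p_i-p_{i+1}$ is bounded by $C2^{-i(k+1-\eta)}$. Rescale the interval and use the equivalence of norms on polynomials of degree at most $k$. The $j$th coefficient of the difference is then at most $C2^{-i(k+1-\eta-j)}$. These bounds are summable in $i$, because $j\le k$ and $\eta<1$.

Hence $p_i$ converges to a polynomial $p_\infty$. Its coefficients are bounded by $C$, since $p_0$ is bounded on $[0,1]$. Summing the tails shows that (9) also holds with $p_\infty$ in place of $p_i$. Therefore

$$
|\varphi(\rho)-p_\infty(\rho)|\le C\rho^{k+1-\eta}\qquad(0<\rho\le1).
$$

This error is $o(\rho^k)$, so $p_\infty$ is the Taylor polynomial of $\varphi$ of degree $k$. This completes the induction. ∎

### A.3. Conclusion

A binomial variable with integer mean $m$ has median $m$ (Kaas and Buhrman, 1980). Also, the average of an increasing set function over sets of a given size increases with that size. Hence every non-negative increasing set function $G$ satisfies

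$$
\mathbb E_MG(M)\le2\,\mathbb E_\rho G(M),\qquad\rho=m/N. \tag{10}
$$

Let $F$ be the residual from projecting $U$ on $\mathcal U_k$. Then $P_AF=0$ for $|A|\le k$, so $c_0=\dots=c_k=0$. Lemma 3, with $k+2$ in place of $k$ and $\eta=1/2$, gives $\varphi(\rho)\le C\rho^{k+1}\|F\|^2$. By Cauchy–Schwarz and (10),

$$
\|F\|^2=\langle U,F\rangle=\mathbb E_M\langle h_M-\mathbb Eh_M,\,P_MF\rangle\le v_2\sqrt{2\varphi(\rho)}\le v_2\sqrt{2C\rho^{k+1}}\,\|F\| .
$$

This proves Theorem 1. ∎

## Appendix B. Normal approximation

The next lemma applies Stein's method in the form developed by Tikhomirov (1980).

**Lemma 4.** *Under Assumption 1, let $g_x$ be centred functions of $Y_x$. Put $S=\sum_xg_x$ and $\tau=\sum_x\|g_x\|_3^3$. Then $\Delta(S)\le C\tau^{1/3}$.*

*Proof.* Let $I$ contain at most three sites, and let $B$ be at distance at least $j$ from $I$. The operator $P_I-P_\emptyset$ is a sum of at most three operators $Q_x^A$ with $x\in I$. Thus $P_B(P_I-P_\emptyset)$ has norm at most $3r(j)$ on $L^2$. Its norm on $L^1$ and on $L^\infty$ is at most $2$. By Riesz–Thorin, its norms on $L^3$ and $L^{3/2}$ are at most $\tilde r(j)=3r(j)^{2/3}$. For functions $\zeta$ of $Y_I$ and $\zeta'$ of $Y_B$, this gives

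$$
|\operatorname{cov}(\zeta,\zeta')|\le\tilde r(j)\min\big(\|\zeta\|_3\|\zeta'\|_{3/2},\ \|\zeta\|_{3/2}\|\zeta'\|_3\big). \tag{11}
$$

Let $\phi$ have a bounded, 1-Lipschitz derivative, and fix $x$. Set $Z_0=g_x$ and $Z_j=g_{x-j}+g_{x+j}$ for $j\ge1$, with zero terms outside the sample. Put $S_j=\sum_{i\ge j}Z_i$ and $z_j=\|Z_j\|_3$. Then

$$
\mathbb Eg_x\phi(S)=\sum_{j\ge0}\mathbb Eg_x\big[\phi(S_j)-\phi(S_{j+1})\big].
$$

Make three replacements in the $j$th term.

First, replace the bracket with $Z_j\phi'(S_{2j+1})$. The difference is a function of the sites at distance at least $j$ from $x$, and it is bounded by $|Z_j|\sum_{i=j}^{2j}|Z_i|$. By (11), the cost is at most $\tilde r(j)z_0z_j\sum_{i=j}^{2j}z_i$.

Second, replace $\mathbb E[g_xZ_j\phi'(S_{2j+1})]$ with $\mathbb E[g_xZ_j]\,\mathbb E\phi'(S_{2j+1})$. The cost is

$$
\Big|\sum_{i>2j}\operatorname{cov}\big(g_xZ_j,\ \phi'(S_i)-\phi'(S_{i+1})\big)\Big|\le\sum_{i>2j}\tilde r(i-j)\,z_0z_jz_i .
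$$

Third, replace $\mathbb E\phi'(S_{2j+1})$ with $\mathbb E\phi'(S)$. The cost is at most $\tilde r(j)z_0z_j\sum_{i\le2j}z_i$.

The total cost for this $x$ is at most

$$
2\sum_{i,j\ge0}\tilde r\big(\lceil\max(i,j)/2\rceil\big)\,z_0z_jz_i .
$$

For fixed $i$ and $j$, Hölder's inequality bounds the sum of $z_0z_jz_i$ over $x$ by $4\tau$. With $\varsigma^2=\operatorname{var}S$, it follows that

$$
|\mathbb E[S\phi(S)-\varsigma^2\phi'(S)]|\le C\tau .
$$

For a 1-Lipschitz test function, the solution of Stein's equation has a bounded, 2-Lipschitz derivative (Chen et al., 2011, Lemma 2.4). Rescaling gives $\Delta(S)\le2C\tau/\varsigma^2$. Trivially, $\Delta(S)\le2\varsigma$. The smaller of these two bounds is $O(\tau^{1/3})$. ∎

**Proof of Theorem 2.** The only properties of $M$ used here are

$$
\Pr(x\in M)\le\rho,\qquad\Pr(x,y\in M)\le\rho^2\quad(x\ne y). \tag{12}
$$

With the notation in (4), let $g_x=P_{\{x\}}X_x$ and $R_x=X_x-g_x$. Then $U-\mathbb EU=S+R$, where $S=\sum_x g_x$ and $R=\sum_x R_x$.

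By (5), $\|g_x\|\le a_x$. Since $g_x=Q_x^\emptyset g_x$, inequalities (1) and (5) give

$$
\|\Pi_{x-j}R_x\|\le2r(j)a_x .
$$

For a second bound, let $\rho_x=\Pr(x\in M)$, which may be assumed positive. Conditional on $x\in M$, every other site lies in $M$ with probability at most $\rho^2/\rho_x$. Apply Lemma 2 to $D^M_x$, with this conditional law and with $\{x\}$ pinned:

$$
\|R_x\|^2\le\rho_x^2\,K^2\,\frac{\rho^2}{\rho_x}\,\mathbb E_M\big[\|D_x^M\|^2\,\big|\,x\in M\big]=K^2\rho\,a_x^2 .
$$

Lemma 1 therefore applies with

$$
\psi(j)=\min\{K\sqrt\rho,\,2r(j)\}\le C\rho^{1/6}r(j)^{2/3}.
$$

As $\sum_x a_x^2=\rho v_2^2$, this yields

$$
\|R\|\le C\rho^{2/3}v_2\le C\rho^{2/3}v_3 . \tag{13}
$$

The map from a variable to its martingale differences has norm at most $1$ from $L^2$ to $\ell^2(L^2)$, and at most $2$ from $L^\infty$ to $\ell^\infty(L^\infty)$. Interpolation gives

$$
\sum_x\|D_x^M\|_3^3\le2\|h_M-\mathbb Eh_M\|_3^3 .
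$$

By Hölder's inequality, $\|g_x\|_3^3\le(\mathbb E_M\|D^M_x\|_3)^3\le\rho^2\,\mathbb E_M\|D_x^M\|_3^3$. Hence

$$
\sum_x\|g_x\|_3^3\le2\rho^2v_3^3 . \tag{14}
$$

The standard deviations of $U$ and $S$ differ by at most $\|R\|$, so $\Delta(U)\le\Delta(S)+2\|R\|$. Lemma 4, (13) and (14) finish the proof. ∎

**Proof of Corollary 1.** Decompose $U_i-\mathbb EU_i=S^{(i)}+R^{(i)}$ on each segment, as above. By (3) and (13), the remainders are negligible relative to $\operatorname{sd}(U_1)$. For $i\ne i'$, (1) and (14) give

$$
|\operatorname{cov}(S^{(i)},S^{(i')})|\le\max_x\|g_x\|^2\sum_{j\ge1}j\,r(j)\le C\rho^{4/3}v_3^2=o(\operatorname{var}U_1).
$$

By stationarity, the $U_i$ have a common mean and variance. Apply Lemma 4 to each fixed linear combination of the $S^{(i)}$. By the Cramér–Wold theorem, the standardised $U_i$ converge jointly to independent standard normals. The continuous mapping theorem gives the result. ∎

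**Proof of Theorem 3.** Let $L=\lceil a\log T\rceil$, with $a$ chosen so that $T\beta(L)\le cT^{-4}$. Put $\zeta_i=X_{iL}$ for $0\le i\le\lceil T/L\rceil$. Given these variables, the stretches $(X_{(i-1)L+1},\dots,X_{iL})$ are independent. The $i$th stretch can be represented as a measurable function of

$$
Z_i=(\zeta_{i-1},\zeta_i,u_i),
$$

where the $u_i$ are independent uniform variables.

Replace the $\zeta_i$ with independent draws from $\pi$. Doing so one at a time changes the joint law by at most $T\beta(L)$ in total variation. The resulting average $U'$ can thus be coupled to $U$ so that $\|U-U'\|\le CT^{-2}\le C\rho$.

After the replacement, $Z_i$ and $Z_j$ consist of disjoint independent variables when $|i-j|\ge2$. So $(Z_i)$ satisfies Assumption 1 with $r(j)=0$ for $j\ge2$.

Let $M'$ be the set of stretches that meet $M$. By union bounds, it satisfies (12) with $nL\rho$ in place of $\rho$. The average of $h_M$ given $M'$ is a function of $Z_{M'}$ bounded by one. Lemma 2 and the proof of Theorem 2 give

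$$
\operatorname{var}U'\le CnL\rho,\qquad \Delta(U')\le C(nL\rho)^{2/3}.
$$

The coupling transfers both bounds to $U$. ∎

## Appendix C. Exponential bounds

The proof uses sequential transport (Marton, 1996; Djellout et al., 2004) and the idea of forcing two paths to meet at a cost in entropy (Arnaudon et al., 2006). Here the paths are forced to meet on a random set, which keeps the feedback between successive corrections small.

**Proof of Theorem 4.** Let $\mu$ be the law of the data, and let $\nu$ have finite relative entropy $H=\mathrm{KL}(\nu\|\mu)$. Write $\nu_M$ and $\mu_M$ for the marginals on $M$. I first show that

$$
\mathbb E_\rho\,\mathrm{KL}(\nu_M\|\mu_M)\le2\rho(1+2b^2)H . \tag{15}
$$

If $\rho b^2>1/2$, this follows from the data processing inequality. So assume $\rho b^2\le1/2$.

Draw $Y$ from $\nu$ and put $\xi_x=(Y_x-f_x(Y))/\sigma_x$. Let $H_x$ be the relative entropy of the law of $\xi_x$ given $Y_{[1,x)}$, with respect to $\mathcal N(0,1)$. The chain rule gives $\sum_x\mathbb E_\nu H_x=H$.

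Let $\xi'_x$ be the conditional quantile transform of $\xi_x$ to $\mathcal N(0,1)$. The transport inequality of Talagrand (1996) gives

$$
\mathbb E_\nu\big[(\xi_x-\xi'_x)^2\mid Y_{[1,x)}\big]\le2H_x .
$$

In particular, the squared conditional mean of $\xi_x$ is at most $2H_x$.

Given $M$, define a second path recursively by

$$
Y'_x=Y_x\quad(x\in M),\qquad Y'_x=f_x(Y')+\sigma_x\xi'_x\quad(x\notin M).
$$

Set $z_x=(f_x(Y)-f_x(Y'))/\sigma_x$. The inputs of $Y'$ are $\xi_x+z_x$ on $M$ and $\xi'_x$ elsewhere. By Assumption 2,

$$
\sum_xz_x^2\le b^2\sum_x\big[(\xi_x-\xi'_x)^2+1_{\{x\in M\}}z_x^2\big].
$$

Applied to inputs that agree from site $x$ onwards, the same assumption bounds $z_x^2$ by the terms with index below $x$. By induction, each $z_x$ is square-integrable.

The variable $z_x$ depends only on $Y_{[1,x)}$ and $M\cap[1,x)$, so it is independent of $\{x\in M\}$. Hence $V=\mathbb E_\rho\mathbb E_\nu\sum_x z_x^2$ satisfies $V\le b^2(2H+\rho V)$. It follows that $V\le4b^2H$.

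Given $Y_{[1,x)}$, the input of $Y'$ at a site outside $M$ is standard normal. At a site in $M$, its relative entropy is

$$
H_x+z_x\,\mathbb E_\nu[\xi_x\mid Y_{[1,x)}]+z_x^2/2\le2H_x+z_x^2 .
$$

The earlier inputs of $Y'$ are functions of $Y_{[1,x)}$, and $Y'_M=Y_M$. Data processing, the chain rule and convexity therefore give

$$
\mathrm{KL}(\nu_M\|\mu_M)\le\mathrm{KL}(\operatorname{law}Y'\|\mu)\le\sum_{x\in M}\mathbb E_\nu(2H_x+z_x^2).
$$

Averaging over $M$ gives the bound $\rho(2H+V)$, which proves (15). By (10),

$$
\mathbb E_M\mathrm{KL}(\nu_M\|\mu_M)\le\kappa H .
$$

The remaining step is the duality of Carlen and Cordero-Erausquin (2009). Let $\Omega_a=\{\max_M|h_M|\le a\}$ for large $a$. Let $\nu$ have density proportional to $e^{U/\kappa}1_{\Omega_a}$. The variational formula for relative entropy gives

$$
\mathbb E_\nu h_M\le\mathrm{KL}(\nu_M\|\mu_M)+\log\mathbb Ee^{h_M}.
$$

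Consequently,

$$
\kappa\log\mathbb E\big[e^{U/\kappa}1_{\Omega_a}\big]=\mathbb E_\nu U-\kappa H\le\mathbb E_M\log\mathbb Ee^{h_M}.
$$

Let $a\to\infty$ to obtain the exponential inequality.

For the variance bound, apply it to $t(h_M-\mathbb Eh_M)$ with bounded $h_M$, and compare the terms of order $t^2$. The general case follows by approximation in $L^2$. ∎

**Proof of Corollary 2.** Centre the data and write $Y=G\xi$, where $G$ is the lower triangular Cholesky factor. Both $G$ and its diagonal have norm at most $\sqrt\lambda$. Assumption 2 thus holds with $b=2\sqrt\lambda/\sigma$. Since $\lambda\ge1\ge\sigma^2$, this gives $\kappa\le36\rho\lambda/\sigma^2$.

For the lower bound, let $u$ be a unit eigenvector for $\lambda$, and take $h_M=\sum_{x\in M}u_xY_x$. Then $\operatorname{var}U=\rho^2\lambda$ and $v_2^2\le\rho+\rho^2(\lambda-1)$.

In the stationary case, $\sigma^2$ is at least the smallest eigenvalue of the innovation covariance. The eigenvalue $\lambda$ increases with $T$. It stays bounded exactly when the covariance operator is bounded, that is, when the spectral measure has a bounded density. ∎

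**Proof of Corollary 3.** Let $\delta^M_t(\gamma)$ collect the variables $\sqrt{w_i}\,(\hat Y^M_{i,t}(\gamma)-\mu^M_{i,t})$ with $(i,t)\in M$. Put

$$
G(\gamma)=\mathbb E_M\sum_{t>t_0}\delta_t^M(\gamma)'e^M_t .
$$

Up to a term that does not depend on $\gamma$, the selection criterion equals $\mathcal E(\gamma)-2G(\gamma)$.

Take $u=\pm\varepsilon/s^2$ and

$$
h_M=\sum_{t>t_0}\Big(u\,\delta_t^M(\gamma)'e_t^M-\tfrac12u^2s^2|\delta^M_t(\gamma)|^2\Big).
$$

Assumption 3 and successive conditioning give $\mathbb Ee^{h_M}\le1$. By Theorem 4,

$$
\mathbb E\exp\big\{\big(uG(\gamma)-u^2s^2\mathcal E(\gamma)/2\big)/\kappa\big\}\le1 .
$$

By Markov's inequality and a union bound, with probability at least $1-\alpha$,

$$
2|G(\gamma)|\le\varepsilon\,\mathcal E(\gamma)+\frac{2\kappa s^2}{\varepsilon}\log\frac{2|\mathscr H|}{\alpha}\qquad\text{for all }\gamma\in\mathscr H.
$$

Insert this in $\mathcal E(\hat\gamma)-2G(\hat\gamma)\le\mathcal E(\gamma)-2G(\gamma)$. ∎

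## Appendix D. Proofs for the examples

**Proof of Proposition 1.** It suffices to consider $x\notin A$ and $j\ge1$.

(a) Let $\Omega$ be the inverse of the covariance matrix $\Gamma_S$ of the sites in $S=A\cup B\cup x$. The regression of $Y_x$ on the other sites of $S$ has coefficients $-\Omega_{xy}/\Omega_{xx}$, and $\Omega_{xx}\ge c$.

For Gaussian vectors, maximal correlation is attained by linear functions (Kolmogorov and Rozanov, 1960). The squared conditional maximal correlation is therefore

$$
\frac{\operatorname{var}\big(\mathbb E[Y_x\mid Y_{A\cup B}]\,\big|\,Y_A\big)}{\operatorname{var}(Y_x\mid Y_A)}\le c^{-4}\sum_{y\in S,\ |y-x|\ge j}\Omega_{xy}^2 .
$$

Let $\partial$ multiply entry $(x,y)$ of a matrix by $x-y$. This operation obeys the Leibniz rule, so $\partial\Omega=-\Omega(\partial\Gamma_S)\Omega$. Summing absolute entries along rows and columns bounds each $\|\partial^a\Gamma_S\|$ uniformly in $S$. By induction, the same holds for each $\|\partial^a\Omega\|$. Hence $\sum_y|x-y|^{2a}\Omega_{xy}^2$ is bounded for every integer $a$, which proves the claim.

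(b) It is enough to take for $B$ all sites at distance at least $j$ from $x$. The joint density is a product of factors in $[c,1/c]$, each involving at most $p+1$ consecutive sites. Given $Y_{A\cup B}$, the sites in $(x-j,x+j)$ form a Markov chain of order $p$ in either direction, with the sites of $A$ held fixed.

At most $2p$ factors involve a given block of $p$ consecutive sites. Conditional on all other sites, the free sites of that block thus have density at least $c^{4p}$ with respect to the product of the $\pi_y$. Averaging preserves this lower bound.

Two chains started from different left boundary values can therefore be made to agree on each successive block with probability at least $c^{4p}$. Once they agree on a block, they can be kept together. The same argument applies from the right. Changing $Y_{B\setminus A}$ thus changes the law of $Y_x$ in total variation by at most

$$
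\phi_j=2(1-c^{4p})^{\lfloor(j-1)/p\rfloor}.
$$

Maximal correlation is at most twice the square root of the $\phi$-mixing coefficient (see Bradley, 2005). Hence $r(j)=\min(1,2\sqrt{\phi_j})$ works.

(c) Revealing a window one site at a time writes its operator $Q$ as a sum of at most $p+1$ such operators for the original series. For $j>p$, inequality (1) then holds with $(p+1)\,r(j-p)$. ∎

**Proof of Proposition 2.** (a) Let the data be independent fair signs, and take

$$
h_M=\sum_{A\subseteq M,\ |A|=k+1}\ \prod_{x\in A}Y_x .
$$

Then $U$ is orthogonal to $\mathcal U_k$, and $\operatorname{var}U/v_2^2=\binom m{k+1}\big/\binom N{k+1}$. This ratio is asymptotic to $\rho^{k+1}$ as $m\to\infty$.

For Theorem 2, take $h_M=\rho^{-1/3}Y_1 1_{\{1\in M\}}$. Then $v_3=1$ and $U=\rho^{2/3}Y_1$.

(b) Let $n=1$. Cut time into runs by starting a new run at each date with probability $1/2$, independently. Give each run an independent fair sign and an independent uniform label in $(0,1)$. Let $Y_t$ record the length, label and sign of the current run, together with the position of $t$ in it. This is a stationary Markov chain.

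Outside an event of probability $O(2^{-j/2})$, the variables $Y_0$ and $Y_j$ are determined by the independent randomness on opposite sides of $j/2$. Hence $\beta(j)=O(2^{-j/2})$.

Let $h_M$ be the sign of the run with the largest sum of length and label, among the runs that meet $M$. With probability tending to one, the best run that meets $[1,T]$ lies inside $[1,T]$ and has length at least $\frac12\log_2T$. The set $M$ misses it with probability at most $\exp(-\frac12\rho\log_2T)$, which tends to zero. Thus $U$ differs from the sign of that run by a term that tends to zero in probability. ∎
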